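\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Statistical Necessity of Learning More Than the Mean\\ for Value Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a reinforcement learning algorithm that only has to report the mean return needs to learn anything else. For tabular policy evaluation by bootstrapping, we prove that it does. A trimmed mean of the solution of quantile temporal-difference learning (QTD) estimates finite-horizon values at the optimal rate for independent samples of the return, under heavy tails and corruption, with no further dependence on the horizon or the number of states. Every estimator that bootstraps from values, however robust its backup, needs a factor of the horizon more data for the same guarantee, up to logarithms. Moreover, no fixed number of additional statistics closes the gap: any deterministic, continuous backup rule on finitely many statistics has errors with polynomial tails in the worst case, and loses the optimal rate if a single transition is corrupted. For polynomially bounded problems, the number of statistics needed to withstand such a corruption is exactly of logarithmic order in the sample size.
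\end{abstract}

\section{Introduction}

Distributional reinforcement learning algorithms estimate the law of the return \citep{bellemare2017,dabney2018}, but are mostly used to act on its mean. Since the mean satisfies a Bellman equation of its own, it is not clear why the rest of the distribution should matter, and some tabular distributional algorithms are known to make exactly the same value predictions as temporal-difference learning \citep[TD;][]{sutton1988,lyle2019}. \citet{rowland2023} found, however, that quantile temporal-difference learning (QTD) can predict values more accurately than TD, especially when rewards are heavy-tailed. They also found that pseudo-quantile TD (PQTD), which keeps the quantile update but bootstraps only from the mean, generally does worse than QTD. This leaves a basic question open. Is QTD simply one way of making TD robust, so that a sufficiently good robust backup of values would do as well? Or does it achieve something that no such backup can?

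In this paper, we prove that the second answer is correct, once the QTD solution is read out by a trimmed mean. For returns with variance $\sigma^2$, and data with effective sample size $N$, this estimator has error $O(\sigma\sqrt{\log(1/\delta)/N})$ with probability $1-\delta$. We then establish two impossibility results. At horizon $H$, every estimator that bootstraps from values must replace $\log(1/\delta)$ by $\min\{H,1/\delta\}$, up to logarithms. A corresponding gap holds in mean-squared error under weaker moment conditions. Further, every deterministic, continuous backup rule that stores $s$ statistics per state, whatever they represent, must replace $\log(1/\delta)$ by $\delta^{-1/s}$.

The two lower bounds have a common cause. Whether an extreme observation should be discarded depends on the state whose value is being estimated. At the state where it was observed, it may be a fluke. A state further upstream may accumulate many such observations, and discarding them all introduces a bias. A backup must serve both states. Passing on a distribution allows each state to make this decision for itself.

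For theory, these results show that although the mean is closed under the Bellman equation, it is not enough for statistically optimal bootstrapping. For practice, they suggest keeping the tails during backups and trimming only when a value is reported. Our results are worst-case statements about the solutions that algorithms compute from a fixed data set; we do not analyse learning-rate dynamics.

\section{Background}\label{sec:background}

We consider a Markov reward process (MRP) with finite state space $\X=\X_1\cup\dots\cup\X_H$, divided into $H$ layers, and a terminal state $\dagger$. At $x\in\X_h$, a reward and a next state in $\X_{h+1}\cup\{\dagger\}$ are drawn from a joint law $P(\cdot|x)$, where $\X_{H+1}=\emptyset$. A discount factor $\gamma>0$ can be absorbed by multiplying the rewards of layer $h$ by $\gamma^h$. This preserves every class of estimators below, so we take $\gamma=1$. We write $G(x)$ for the return from $x$, $\eta(x)$ for its law, and $V(x)$ for its mean. For $p\in(1,2]$, let
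\[
\sigma_p(x)=\big(\E|G(x)-V(x)|^p\big)^{1/p}\,,\qquad \kappa=1-1/p\,.
\]

\textbf{Data.} Each state is either \emph{known} or \emph{sampled}. At a known state, $P(\cdot|x)$ is finitely supported and is given to the learner. At a sampled state $y$, the learner observes $n_y$ transitions. The counts may be random: we assume there is a filtration $(\F_h)$ such that $\F_h$ contains the data of layers before $h$ and the counts of layer $h$, and that given $\F_h$ the transitions of layer $h$ are independent with the correct laws. We call the state space, the known laws and the rule for the counts the \emph{design}. This covers generative models and data collected in episodes. It also covers off-policy evaluation, in which state-action pairs are sampled, and the states at which the target policy selects an action are known.

The \emph{empirical MRP} $\hat P$ uses the true law at known states and the empirical law at sampled states (terminating with reward $0$ if $n_y=0$). Let $\hat\eta(x)$ be its return distribution, and $\hat d(x,y)$ its probability of visiting $y$ from $x$. The \emph{effective sample size} at $x$ is
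\[
\hat N(x)=\min\big\{n_y/\hat d(x,y)\;:\;y\text{ sampled},\ \hat d(x,y)>0\big\}\,.
\]
Thus no single observation is used with probability above $1/\hat N(x)$. With $n$ samples at every state, $\hat N(x)\ge n$. With on-policy episodes, $\hat N(x)=n_x$, and our results apply conditionally on $\F_h$ for $x\in\X_h$. To \emph{corrupt} a transition is to replace its reward and next state arbitrarily, within the layered structure, after seeing all the data. The quantities $\hat\eta$, $\hat d$ and $\hat N$ always refer to the uncorrupted data.

\subsection{Temporal-difference learning and recursive estimators}

When TD is replayed to convergence on a data set, it returns the mean $\hat V^{\mathrm{TD}}(x)$ of $\hat\eta(x)$ \citep{sutton1988}. This solution can be computed backwards from the last layer, and the same is true of other one-step bootstrapping algorithms. In general, a \emph{recursive estimator} with $s$ statistics fixes $\theta(\dagger)\in\R^s$, and computes
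\begin{equation}\label{eq:recursive}
\theta(x)=\Phi_x(L_x)\in\R^s\,,\qquad \hat V(x)=\Psi_x(L_x)\in\R\,,\qquad L_x=\big((w_i,r_i,\theta(y_i))\big)_i\,.
\end{equation}
Here $(r_i,y_i)$ runs over the transitions making up $\hat P(\cdot|x)$, and $w_i$ are their probabilities. We call $\Phi_x$ the \emph{backup} and $\Psi_x$ the \emph{read-out}. One table of statistics serves all states, and a state learns about its future only through the statistics of its successors.

\subsection{Quantile temporal-difference learning}

Let $\tau_i=\frac{2i-1}{2m}$. A \emph{QTD($m$) solution} is an array $\theta$, with $\theta(\dagger,\cdot)=0$, in which each $\theta(x,i)$ is a $\tau_i$-quantile of
\begin{equation}\label{eq:target}
R+\theta(X',I)\,,\qquad (R,X')\sim\hat P(\cdot|x)\,,\quad I\sim\mathrm{Unif}\{1,\dots,m\}\text{ independently}.
\end{equation}
These are the fixed points of QTD on the empirical MRP; see \citet{rowland2024} for the convergence of the incremental algorithm to its fixed points. The usual value estimate is $\frac1m\sum_i\theta(x,i)$. A PQTD solution is defined in the same way, with $\theta(X',I)$ replaced by its average over $I$.

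\section{Trimmed quantile temporal-difference learning for mean-return estimation}

With the usual read-out, $m$ has two roles: it sets the resolution of the bootstrap targets, and it determines how much of the tails is ignored. We separate these roles by taking $m$ large and reading out a trimmed mean. For a distribution $\nu$ with quantile function $F_\nu^{-1}$, let
\[
T_\beta(\nu)=\frac1{1-2\beta}\int_\beta^{1-\beta}F_\nu^{-1}(\tau)\,\mathrm d\tau\,.
\]

\begin{algorithm}[h]
\begin{algorithmic}[1]
\REQUIRE Data, state $x$, integer $k\ge1$, sample size $N\ge20k$, number of quantiles $m\ge HN/(2k)$.
\STATE Compute any QTD($m$) solution $\theta$ from the data.
\STATE \textbf{return} $\hat V(x)=T_{5k/N}\big(\frac1m\sum_{i=1}^m\delta_{\theta(x,i)}\big)$.
\end{algorithmic}
\caption{Trimmed QTD for value estimation.}\label{alg:trim}
\end{algorithm}

Algorithm~\ref{alg:trim} uses no information about $p$ or the scale of the rewards. For $m$ large enough, the same solution $\theta$ serves every choice of $x$, $N$ and $k$. All proofs are given in the appendices.

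\begin{theorem}\label{thm:upper}
Suppose at most $k$ transitions are corrupted. For every $p\in(1,2]$ with $\sigma_p(x)<\infty$, and every $t\ge1$, the output of Algorithm~\ref{alg:trim} satisfies
\[
\Prob\Big(|\hat V(x)-V(x)|>34\,t\,\sigma_p(x)\,(k/N)^{\kappa}\ \text{ and }\ \hat N(x)\ge N\Big)\le 3e^{-k}\,t^{-2k}\,.
\]
\end{theorem}

Suppose that $\hat N(x)\ge N$ almost surely. Taking $t=1$ and $k=\lceil\log(3/\delta)\rceil$, or taking $k=2$ and integrating over $t$, we obtain respectively
\begin{align}
|\hat V(x)-V(x)|&\le C\sigma_p(x)\big(\log(3/\delta)/N\big)^\kappa\quad\text{with probability at least }1-\delta\,,\label{eq:dev}\\
\E\big[(\hat V(x)-V(x))^2\big]&\le C\sigma_p(x)^2N^{-2\kappa}\,,\label{eq:mse}
\end{align}
for an absolute constant $C$. The rate in \eqref{eq:dev} is optimal even for $H=1$, where the data are $N$ independent returns \citep{devroye2016}. The bound \eqref{eq:mse} holds even when the return has infinite variance. Neither bound requires the data to contain a complete trajectory, or every state to be sampled more than once.

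Trimming also preserves the first-order behaviour of TD, and hence its gains over Monte Carlo estimation from pooling data across trajectories \citep{cheikhi2023}.

\begin{proposition}\label{prop:efficient}
Fix $k$ and an MRP with $\sigma_2(x)<\infty$. Consider uncorrupted data sets with $\hat N(x)\ge N$ almost surely, and let $N\to\infty$. Then $\sqrt N\,(\hat V(x)-\hat V^{\mathrm{TD}}(x))\to0$ in probability.
\end{proposition}

\section{Theoretical limits of bootstrapping}

We now turn to our main results, which show that these guarantees are out of reach of algorithms that pass less information between states.

\subsection{Bootstrapping from values}

\begin{definition}
A recursive estimator is \emph{value-based} if $s=1$, and adding a constant $c$ to every $\theta(y_i)$ in $L_x$ adds $c$ to both $\Phi_x(L_x)$ and $\Psi_x(L_x)$. The maps are otherwise arbitrary measurable functions. They may differ between states, and may be randomised independently at each state.
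\end{definition}

This class contains the solutions of TD and PQTD, and of TD with clipped rewards. It also contains backups that apply a Huber, Catoni, trimmed-mean or median-of-means estimator to the targets. Since $\Psi_x$ may differ from $\Phi_x$, it contains PQTD with the trimmed read-out of Algorithm~\ref{alg:trim}.

The lower bound needs only a \emph{Bernoulli chain}: the deterministic path $x_1\to\dots\to x_H\to\dagger$, with Bernoulli($q_h$) rewards at $x_h$ and $n$ samples per state, so that $\hat N(x_1)=n$.

\begin{theorem}\label{thm:value}
There is an absolute constant $c>0$ such that the following hold for all $H,n\ge1$, all $A\ge1$, and every value-based estimator on the Bernoulli chain. The estimator may depend on $H$, $n$, $p$ and $\delta$.
\begin{enumerate}
\item[(a)] Let $p\in(1,2)$. If $\E[(\hat V(x_1)-V(x_1))^2]\le A^2\sigma_p(x_1)^2n^{-2\kappa}$ for all $q\in[0,1]^H$, then
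\[
A\ge c\,H^\kappa/\log^2(eH)\,.
\]
\item[(b)] Let $p\in(1,2]$ and $\delta\in(0,1)$. If $\Prob(|\hat V(x_1)-V(x_1)|>A\sigma_p(x_1)n^{-\kappa})\le\delta$ for all $q\in[0,1]^H$, then
\[
A\ge c\,H_\delta^\kappa/\log^2(eH_\delta)\,,\qquad H_\delta=\min\{H,1/\delta\}\,.
\]
\end{enumerate}
\end{theorem}

Errors scale as $n^{-\kappa}$, so a factor $H^\kappa$ in error is a factor $H$ in data. Comparing part (a) with \eqref{eq:mse}, or part (b) at $\delta=1/H$ with \eqref{eq:dev}, gives the following conclusion.

\begin{tcolorbox}
\begin{center}
\emph{To match the worst-case guarantee of trimmed QTD for the mean return, every value-based estimator needs $H$ times as much data, up to logarithmic factors.}
\end{center}
\end{tcolorbox}

For $p=2$, part (b) is tight on chains up to logarithms. TD attains $A=\delta^{-1/2}$ by Chebyshev's inequality. Applying \eqref{eq:dev} to each reward separately and summing attains $A=O(\sqrt{H\log(3H/\delta)})$, for $n$ large enough. No value-based estimator substantially improves on the better of these two.

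\begin{remark}
The obstruction is a state at which exactly one reward of $1$ is observed. If this is the only noisy state and $q_h\ll1/n$, the observation is a fluke and must be ignored. If every state has $q_h\approx1/n$, then a constant fraction of the states look like this. Ignoring them all costs order $H/n$, whereas the noise is of order $\sqrt H/n$. The proof shows that this bias cannot be cancelled by over-weighting states with two or more successes.
\end{remark}

\begin{remark}
The usual read-out of QTD does not attain \eqref{eq:mse} for $p<2$, for any $m$. Take the solution given by the smallest quantiles. If $m>n/2$, a lone success at $x_1$ moves the estimate by at least $1/m$. With only $q_1$ non-zero and tending to $0$, the mean-squared error is then at least of order $q_1$, whereas $\sigma_p^2=O(q_1^{2/p})$. If $m\le n/2$, take $q_h=1/(n\sqrt H)$ for all $h$. With probability at least $1/2$ no state has two successes. The estimate is then $0$, an error of at least $\frac12H^{\kappa/2}\sigma_pn^{-\kappa}$ by Inequality~\eqref{eq:chainscale} below.
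\end{remark}

\subsection{Bootstrapping from finitely many statistics}

One might hope to repair value-based estimators by also passing on a variance, a scale estimate, or a few quantiles. To rule out all such repairs some regularity is needed, since the digits of one real number can encode a whole distribution.

\begin{definition}
A recursive estimator has \emph{$s$ continuous statistics} if it is deterministic, $\theta(x)\in\R^s$, all states in a layer use the same backup, and this backup is continuous in $(r_i,\theta(y_i))_i$ for each fixed list of weights. The read-outs are arbitrary, and may differ between states.
\end{definition}

The statistics need not be functionals of the return distribution. The class includes backups of moments, categorical backups, and QTD($s$) with a fixed quantile convention.

\begin{theorem}\label{thm:finite}
Let $s\ge1$ and $p\in(1,2]$. Let $\rho$ be an integer with $\rho^\kappa\ge4$, and set $\delta=\rho^{-(p-1)s}$. There is a design with $H=2s+2$ and at most $5\rho^{s+1}$ states with the following property. For every estimator with $s$ continuous statistics, even one tailored to the design, there are a state $x$, a number $N\in[\rho,\rho^{s+1}]$, and two MRPs in which $\hat N(x)=N$ almost surely, such that:
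\begin{enumerate}
\item[(a)] In the first MRP, without corruption, with probability at least $\delta$,
\[
|\hat V(x)-V(x)|\ \ge\ \tfrac12\ \ge\ \tfrac1{32}\,\delta^{-1/(ps)}\,\sigma_p(x)N^{-\kappa}\,.
\]
\item[(b)] In the second MRP, corrupting one transition forces
\[
|\hat V(x)-V(x)|\ \ge\ 1\ \ge\ \tfrac18\,\rho^\kappa\,\sigma_p(x)N^{-\kappa}\ \ge\ \tfrac18\,\sigma_p(x)N^{-\kappa s/(s+1)}\,.
\]
\end{enumerate}
\end{theorem}

The number of statistics therefore limits how light the tails of the error can be. Letting $\rho\to\infty$ in part (a), the error divided by $\sigma_pN^{-\kappa}$ has no uniformly bounded moment of order above $ps$. Taking $p=2$ and $\rho$ a large multiple of $\log(1/\delta_0)$ shows that the sub-Gaussian bound \eqref{eq:dev} at confidence $1-\delta_0$ requires
\[
s=\Omega\big(\log(1/\delta_0)/\log\log(1/\delta_0)\big)\,.
\]
By part (b), no fixed number of statistics retains the optimal rate under a single corruption.

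\begin{remark}
In the construction, trajectories merge in $s+1$ stages, and there are $s+1$ initial states. Seen from the $j$th initial state, the first $j$ rewards are confirmed by many separate observations, while all later rewards are reached through one observed transition, which may be a fluke. This state therefore needs the expected sum of the first $j$ rewards. The same successor must supply all $s+1$ of these sums, and $s$ continuous statistics cannot do so even approximately.
\end{remark}

\subsection{How many statistics are enough?}

Algorithm~\ref{alg:trim} uses polynomially many quantiles. If a crude bound $B$ on the scale of the problem is available, a logarithmic number of other statistics is enough. Let $\omega_l=2^l/B$ for $l=0,\dots,\ell$, and store the characteristic function of the return at these frequencies:
\[
\varphi_l(\dagger)=1\,,\qquad \varphi_l(x)=\sum_iw_i\,e^{\mathrm i\omega_lr_i}\varphi_l(y_i)\,.
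\]
These are $2(\ell+1)$ continuous statistics. For the read-out, let
\[
S_l=\big\{v\in[-B,B]\;:\;|\varphi_{l'}(x)-e^{\mathrm i\omega_{l'}v}|\le11k/N\text{ for all }l'\le l\big\}\,,
\]
and return the least element of the last non-empty $S_l$, or $0$ if all are empty.

\begin{proposition}\label{prop:fourier}
Let $k\ge1$, $N\ge22k$, $|V(x)|\le B$ and $N\sigma_p(x)\le B$, and suppose at most $k$ transitions are corrupted. Then this estimator satisfies
\[
\Prob\Big(|\hat V(x)-V(x)|>\max\big\{70\,\sigma_p(x)(k/N)^\kappa,\ 2^{1-\ell}B\big\}\ \text{ and }\ \hat N(x)\ge N\Big)\le4e^{-k}\,.
\]
\end{proposition}

Combining this with Theorem~\ref{thm:finite} determines the order of the number of statistics required.

\begin{corollary}\label{cor:log}
Fix $p\in(1,2]$ and $A\ge122$. Consider the following requirement, in which the read-out is given $N$. Whenever $\hat N(x)\ge N$ almost surely, $66\le N\le M$ and $|V(x)|,\sigma_p(x)\le M$, the error at $x$ is at most $\max\{A\sigma_p(x)N^{-\kappa},1/M\}$ with probability at least $3/4$, despite one corrupted transition. The least number of continuous statistics with which this can be met on every design is $\Theta(\log M)$ as $M\to\infty$.
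\end{corollary}

Table~\ref{tab:summary} collects the comparisons made in this section.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& \shortstack{Confidence $1-\delta$\\ ($p=2$)} & \shortstack{Root-mean-squared\\ error ($p<2$)} & \shortstack{One corruption, constant\\ confidence ($p=2$)}\\
\midrule
Value-based & $\widetilde\Omega(\sqrt{\min\{H,1/\delta\}})$ & $\widetilde\Omega(H^{1-1/p})$ & --\\
$s$ continuous statistics & $\Omega(\delta^{-1/(2s)})$ & -- & $\Omega(N^{1/(2s+2)})$\\
Trimmed QTD & $O(\sqrt{\log(3/\delta)})$ & $O(1)$ & $O(1)$\\
\bottomrule
\end{tabular}
\caption{Worst-case error, in units of $\sigma_p(x)N^{-\kappa}$. The notation $\widetilde\Omega$ hides logarithmic factors, and a dash marks a case for which we state no bound.}\label{tab:summary}
\end{table}

\section{Related work}

\textbf{Benefits of distributional reinforcement learning.} The closest work is that of \citet{rowland2023}, who bound the fixed-point error of QTD and compare it empirically with TD and PQTD. \citet{wang2023,wang2024} prove small-loss and second-order upper bounds for distributional methods with function approximation. To our knowledge, no earlier work proves a statistical lower bound against all value-based backups, or all continuous finite-dimensional ones, that a distributional method overcomes.

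\textbf{Statistical theory of quantile methods.} Recent work establishes efficiency and near-minimax rates for the empirical quantile fixed point \citep{cpz2026,cz2026}, and finite-sample rates for incremental QTD and a rank-dependent variant \citep{clpz2026a,clpz2026b}. These results concern estimation of the quantiles themselves, under regularity conditions on the rewards. Theorem~\ref{thm:upper} concerns the mean, and assumes only a moment of the return.

\textbf{Bellman closedness.} \citet{rowland2019} and \citet{marthe2023} study which statistics dynamic programming can compute exactly. The mean is the simplest example, and our results show that exact computability does not imply statistical adequacy. The backup in Proposition~\ref{prop:fourier} is that of \citet{farahmand2019}, and robust mean estimation from a characteristic function was studied by \citet{bahmani2021}.

\textbf{Robust policy evaluation.} \citet{yin2020} show that the tabular plug-in estimator is asymptotically efficient. \citet{pananjady2021} use a median of means inside the backup, and \citet{cayci2023} and \citet{maity2025} make incremental TD robust to heavy tails and to corruption, respectively. \citet{zhu2024} take a median of value estimates fitted on disjoint parts of the data. Such an ensemble also escapes Theorem~\ref{thm:value} when each part covers the states, so our results do not single out quantiles. It does so by storing one number per part at each state, with of order $\log(1/\delta)$ parts for confidence $1-\delta$.

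\textbf{Techniques.} The analysis of trimming follows the independent case \citep{lugosi2021,oliveira2025}. Lemma~\ref{lem:holder} is a sequential relative of inequalities of \citet{hoeffding1963} for U-statistics and of \citet{finner1992}. That bias survives the averaging of local estimators is familiar in distributed estimation \citep{zhang2013}, as is the link between bias and polynomial approximation in functional estimation \citep{wu2016}. The use of the Borsuk--Ulam theorem against continuous encoders comes from nonlinear approximation \citep{devore1989}.

\section{Conclusion}

We have shown that the benefit of learning a return distribution for value estimation cannot be reproduced by a better robust backup of values, or by a continuous backup of any fixed number of statistics. A trimmed mean of the QTD solution attains the optimal rate, because it leaves the treatment of extreme observations to the state whose value is requested.

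Several questions remain. Theorem~\ref{thm:finite} uses known states and states sampled only once, and does not cover randomised or state-specific backups; Theorem~\ref{thm:value} has none of these restrictions. Both lower bounds apply to discounted problems, of which layered MRPs are a special case, but our upper bounds do not treat cycles. Finally, our results do not explain the gains that \citet{rowland2023} observed for incremental QTD with Gaussian rewards, which call for an analysis of the learning dynamics.

\appendix

\section*{\centering APPENDICES}

The appendices are organised as follows:
\begin{itemize}
\item In Section~\ref{app:upper}, we prove a concentration inequality for $\hat\eta$, and deduce the guarantees for trimmed QTD.
\item In Section~\ref{app:lower}, we prove the two lower bounds.
\item In Section~\ref{app:log}, we prove the results on logarithmically many statistics.
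\end{itemize}
We write $\nu[g]=\int g\,\mathrm d\nu$ and $\eps=k/N$. We drop the argument $x$ from $V$, $G$, $\eta$, $\hat\eta$, $\hat N$ and $\sigma=\sigma_p$ when it is clear.

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first show that $\hat\eta$ obeys the same exponential bounds as the empirical law of $N$ independent returns.

\begin{lemma}\label{lem:holder}
For every $N>0$ and bounded measurable $\psi:\R\to\R$,
\[
\E\big[\exp(N\hat\eta[\psi])\,\ind\{\hat N\ge N\}\big]\le\eta[e^\psi]^N\,.
\]
\end{lemma}

\begin{proof}
Let $x\in\X_{h_0}$, and treat $\dagger$ as a known absorbing state with reward $0$. Put $f(y,z)=\E\,e^{\psi(z+G(y))}$. This function is bounded above and away from zero, and
\begin{equation}\label{eq:harmonic}
f(y,z)=\E f(Y',z+R)\qquad\text{for }(R,Y')\sim P(\cdot|y)\,.
\end{equation}
Run the empirical MRP from $x$, and let $\nu_h$ be the joint law of its state at layer $h$ and the reward accumulated before that layer. This law is finitely supported and $\F_h$-measurable. Define $Z_h=\exp(N\nu_h[\log f])$, so that $Z_{h_0}=\eta[e^\psi]^N$ and $Z_{H+1}=\exp(N\hat\eta[\psi])$. Let $E_h\in\F_h$ be the event that $N\hat d(x,y)\le n_y$ for all sampled $y\in\X_h$. We claim that
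\begin{equation}\label{eq:super}
\E[Z_{h+1}\mid\F_h]\le Z_h\qquad\text{on }E_h\,.
\end{equation}

Both $Z_h$ and $Z_{h+1}$ are products over the states $y$ charged by $\nu_h$. Fix such a state, and let $w_z$ be the mass of $\nu_h$ at $(y,z)$. Its factor in $Z_h$ is $\prod_zf(y,z)^{Nw_z}$.

If $y$ is known, its factor in $Z_{h+1}$ is $\F_h$-measurable, and is at most its factor in $Z_h$ by \eqref{eq:harmonic} and concavity of the logarithm.

If $y$ is sampled, with transitions $(R_i,Y_i')_{i=1}^{n_y}$, its factor in $Z_{h+1}$ is
\[
\prod_{i=1}^{n_y}\ \prod_z f(Y_i',z+R_i)^{Nw_z/n_y}\,.
\]
For each $i$, the exponents sum to $N\hat d(x,y)/n_y$, which is at most $1$ on $E_h$. By H\"older's inequality and \eqref{eq:harmonic}, the inner product has conditional expectation at most $\prod_zf(y,z)^{Nw_z/n_y}$. All transitions in layer $h$ are conditionally independent, so multiplying over $i$ and $y$ gives \eqref{eq:super}.

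Finally, $\{\hat N\ge N\}=\bigcap_{h\ge h_0}E_h$. Applying \eqref{eq:super} for $h=H,\dots,h_0$ in turn proves the lemma.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $t\ge1$, and let $u>0$ satisfy $u\ge t\sigma\eps^{-1/p}$. Let $g_0:\R\to[-1,1]$ satisfy $g_0(y)^2\le|y|^p$ and $|g_0(y)-by|\le|y|^p$ for all $y$, for some constant $b$. Then $g(z)=g_0((z-V)/u)$ satisfies
\[
\Prob\big(\hat\eta[g]>3\eps,\ \hat N\ge N\big)\le e^{-k}t^{-2k}\,.
\]
\end{lemma}

\begin{proof}
Write $T=t^p$. The variable $Y=(G-V)/u$ has mean zero and $\E|Y|^p\le\eps/T$. Hence $\eta[g]\le\eps/T$ and $\eta[g^2]\le\eps/T$. For $\lambda>0$ and $g\le1$ we have $e^{\lambda g}\le1+\lambda g+(e^\lambda-1-\lambda)g^2$, so $\eta[e^{\lambda g}]\le\exp((e^\lambda-1)\eps/T)$. Take $e^\lambda=3T$. By Lemma~\ref{lem:holder} and Markov's inequality, the probability is at most
\[
(3T)^{-3k}e^{k(3-1/T)}\le\Big(\frac{e^2}{27\,T^2}\Big)^k\le e^{-k}t^{-2k}\,,
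\]
where we used $1-1/T\le\log T$, $e^3\le27$ and $T\ge t$.
\end{proof}

Next, we control the effects of corruption and of the quantile approximation. Write $d_{\mathrm K}$ for the supremum distance between cumulative distribution functions (CDFs), and $\tilde\eta(x)$ for the return distribution of the empirical MRP built from the corrupted data.

\begin{lemma}\label{lem:perturb}
If $\hat N\ge N$ and at most $k$ transitions are corrupted, then $\tilde\eta$ and $\hat\eta$ are within $\eps$ in total variation. Further, for any QTD($m$) solution $\theta$ computed from the corrupted data, $\nu=\frac1m\sum_i\delta_{\theta(x,i)}$ satisfies $d_{\mathrm K}(\nu,\tilde\eta)\le H/(2m)$.
\end{lemma}

\begin{proof}
Run the two empirical MRPs with the same choices of sample indices. They agree until the uncorrupted one uses a transition that has been replaced. It uses any given transition at $y$ with probability $\hat d(x,y)/n_y\le1/N$, which proves the first claim.

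For the second, let $\theta_i$ be a $\tau_i$-quantile of a CDF $F$, for $i=1,\dots,m$. If $\tau_i<F(z)$ then $\theta_i\le z$, and if $\tau_i>F(z)$ then $\theta_i>z$. So the number of $i$ with $\theta_i\le z$ is within $1/2$ of $mF(z)$. Replacing the law in \eqref{eq:target} by its quantiles therefore moves it by at most $1/(2m)$ in $d_{\mathrm K}$. Shifts and mixtures do not increase $d_{\mathrm K}$, and the claim follows by backward induction over the layers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $u>0$ with $u\ge t\sigma\eps^{-1/p}$, and define
\[
g_1(z)=\ind\{|z-V|>u\}\,,\qquad g_2(z)=\max\{-1,\min\{1,(z-V)/u\}\}\,.
\]
Lemma~\ref{lem:tail} applies to $g_1$ with $b=0$, and to $\pm g_2$ with $b=\pm1$. So outside an event of probability $3e^{-k}t^{-2k}$, if $\hat N\ge N$ then $\hat\eta[g_1]\le3\eps$ and $|\hat\eta[g_2]|\le3\eps$. The rest of the argument is deterministic.

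Since $m\ge H/(2\eps)$, Lemma~\ref{lem:perturb} gives $d_{\mathrm K}(\nu,\hat\eta)\le2\eps$. Hence $\nu$ has mass at most $\beta=5\eps$ on each side of $[V-u,V+u]$. As $g_2$ has total variation $2$, we also have $|\nu[g_2]|\le7\eps$. For $\tau\in(\beta,1-\beta)$, the quantile $F^{-1}_\nu(\tau)$ lies in $[V-u,V+u]$, and so
\[
(1-2\beta)\,\frac{T_\beta(\nu)-V}{u}=\int_\beta^{1-\beta}g_2(F_\nu^{-1}(\tau))\,\mathrm d\tau\,.
\]
The same integral over $(0,1)$ equals $\nu[g_2]$, and $|g_2|\le1$. Therefore
\begin{equation}\label{eq:trim}
\big|(1-2\beta)(T_\beta(\nu)-V)-u\,\nu[g_2]\big|\le2\beta u=10\eps u\,.
\end{equation}
Since $\eps\le1/20$, we have $1-2\beta\ge1/2$, and thus $|T_\beta(\nu)-V|\le34\eps u$. If $\sigma>0$, take $u=t\sigma\eps^{-1/p}$. If $\sigma=0$, let $u\downarrow0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:efficient}}

\begin{proof}
Apply Lemma~\ref{lem:holder} and Jensen's inequality to $\psi=\lambda g$, and let $\lambda\downarrow0$. This gives $\E\,\hat\eta[g]\le\eta[g]$ for bounded $g$, and then for all $g\ge0$ by monotone convergence.

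Fix $\zeta>0$, and define $g_1,g_2$ as above with $u=\zeta\sqrt N$. Let $a_N=\E[(G-V)^2\ind\{|G-V|>u\}]$, which tends to $0$. Then
\[
\Prob(\hat\eta[g_1]>3\eps)\le\frac{a_N}{3k\zeta^2}\to0\,,\qquad
\E\big|u\,\hat\eta[g_2]-(\hat V^{\mathrm{TD}}-V)\big|\le\E(|G-V|-u)_+\le\frac{a_N}{\zeta\sqrt N}\,.
\]
When $\hat\eta[g_1]\le3\eps$, Inequality~\eqref{eq:trim} holds. Without corruption $d_{\mathrm K}(\nu,\hat\eta)\le\eps$, so
\[
\big|(1-2\beta)(\hat V-V)-u\,\hat\eta[g_2]\big|\le12\eps u=12k\zeta/\sqrt N\,.
\]
By Theorem~\ref{thm:upper}, $2\beta(\hat V-V)$ is $O(N^{-3/2})$ in probability. Hence $\Prob(\sqrt N|\hat V-\hat V^{\mathrm{TD}}|>13k\zeta)\to0$, and $\zeta$ was arbitrary.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:value}}

We begin by showing that an estimator of a binomial mean which discounts a lone success must be biased, unless its variance is very large. Under $\Prob_t$, let $K\sim\mathrm{Binomial}(n,t/n)$.

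\begin{lemma}\label{lem:bias}
There is an absolute constant $c_0>0$ with the following property. If $B\ge1$, and $w:\{0,\dots,n\}\to\R$ satisfies $w(0)=0$, $|w(1)|\le1/2$ and $\E_{1/2}[w(K)^2]\le B^2$, then
\[
\sup_{t\in[0,1]}|\E_t[w(K)]-t|\ge c_0/\log^2(eB)\,.
\]
\end{lemma}

\begin{proof}
Call the supremum $\Delta$. The bias is the polynomial
\[
f(z)=\sum_{i=0}^nw(i)\binom ni\Big(\frac zn\Big)^i\Big(1-\frac zn\Big)^{n-i}-z\,,
\]
and $|f'(0)|=|w(1)-1|\ge1/2$. For complex $|z|\le2$, put $a=z/n$ and $b=1/(2n)$. The Cauchy--Schwarz inequality gives
\[
|f(z)+z|^2\le B^2\Big(\frac{|a|^2}{b}+\frac{|1-a|^2}{1-b}\Big)^n=B^2\Big(1+\frac{|a-b|^2}{b(1-b)}\Big)^n\le B^2\Big(1+\frac{25}{n}\Big)^n\,.
\]
So $|f|\le e^{13}B$ on this disc, and by Cauchy's estimates the $i$th coefficient of $f$ is at most $e^{13}B2^{-i}$ in modulus. The truncation of $f$ to degree $d\ge1$ is therefore bounded by $\Delta+e^{13}B2^{-d}$ on $[0,1]$.

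Markov's inequality for polynomials states that $\max_{[0,1]}|g'|\le2d^2\max_{[0,1]}|g|$ when $g$ has degree at most $d$. Applied to the truncation, it yields
\[
\tfrac12\le2d^2\big(\Delta+e^{13}B2^{-d}\big)\,.
\]
Take $d=\lceil C\log(eB)\rceil$, with $C$ an absolute constant large enough that $2d^2e^{13}B2^{-d}\le1/4$. Then $\Delta\ge1/(8d^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
\textbf{Reduction to a sum.} Let $D_h\in\{0,1\}^n$ be the rewards observed at $x_h$, and $K_h$ their sum. All transitions from $x_h$ have the same successor. Applying the defining property of a value-based estimator at each state therefore gives
\[
\hat V(x_1)=\sum_{h=1}^H\phi_h(D_h,\xi_h)
\]
for some functions $\phi_h$ and independent random seeds $\xi_h$. Put
\[
W_h=n\big(\phi_h(D_h,\xi_h)-\phi_h(0,\xi_h)\big)\,,\qquad U=n\sum_h\phi_h(0,\xi_h)\,.
\]
The $W_h$ are independent, $W_h=0$ when $K_h=0$, and the law of $W_h$ given $K_h$ does not depend on $q$.

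For $S\subseteq\{1,\dots,H\}$ and $t\in[0,1]$, consider the instance with $q_h=t/n$ for $h\in S$ and $q_h=0$ otherwise. In this instance,
\begin{equation}\label{eq:sum}
n(\hat V-V)=U+\sum_{h\in S}(W_h-t)\,.
\end{equation}
Also $\E|G-V|\le2V$ and $\E(G-V)^2\le V$. By H\"older's inequality, $\sigma^p\le(2V)^{2-p}V^{p-1}\le2V$, and hence
\begin{equation}\label{eq:chainscale}
n\cdot\sigma n^{-\kappa}\le(2|S|t)^{1/p}\,.
\end{equation}
We will also use $\Prob_t(K_h=1)=t(1-t/n)^{n-1}\ge t/e$ for $h\in S$.

\textbf{Part (a).} The instance $q=0$ has $\sigma=0$, so $U=0$ almost surely. Taking $S=\{h\}$ gives
\[
\big(\E_tW_h^2\big)^{1/2}\le t+A(2t)^{1/p}\le3At^{1/p}\,.
\]
Thus $\E[W_h^2\mid K_h=1]\le9eA^2t^{2/p-1}$ for all $t\in(0,1]$. Since $p<2$, letting $t\to0$ shows that this expectation is zero.

Let $w(i)=\frac1H\sum_h\E[W_h\mid K_h=i]$. Then $w(0)=w(1)=0$, and $\E_{1/2}[w(K)^2]\le9A^2$ by Jensen's inequality. Taking $S=\{1,\dots,H\}$, and bounding the bias by the root-mean-squared error, gives $|\E_t[w(K)]-t|\le2AH^{-\kappa}$ for all $t\in[0,1]$. Lemma~\ref{lem:bias} now yields
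\[
2A\log^2(3eA)\ge c_0H^\kappa\,.
\]
If $A\ge H$ there is nothing to prove. Otherwise $\log(3eA)\le3\log(eH)$, and the claim follows.

\textbf{Part (b).} Since $H_\delta^\kappa\le\delta^{-1/2}$, we may assume $28A\sqrt\delta\le1$; in particular $\delta\le1/16$. The instance $q=0$ gives $\Prob(U\ne0)\le\delta$. So by \eqref{eq:sum} and \eqref{eq:chainscale},
\begin{equation}\label{eq:devS}
\Prob_t\Big(\Big|\sum_{h\in S}(W_h-t)\Big|>A(2|S|t)^{1/p}\Big)\le2\delta\,.
\end{equation}
Taking $S=\{h\}$ gives $\Prob_t(|W_h|>3A\sqrt t)\le2\delta$ for all $t\in[0,1]$. Let $\bar W_h$ be $W_h$ clipped to $[-3A,3A]$, so that $\Prob_t(\bar W_h\ne W_h)\le2\delta$. For $z\in(0,3A]$, the choice $t=z^2/(9A^2)$ gives $\Prob(|W_h|>z\mid K_h=1)\le18eA^2\delta/z^2$. Therefore
\[
\E\big[|\bar W_h|\,\big|\,K_h=1\big]\le\int_0^\infty\min\Big\{1,\frac{18eA^2\delta}{z^2}\Big\}\,\mathrm dz\le14A\sqrt\delta\le\tfrac12\,.
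\]

Now let $M=\min\{H,\lfloor1/(8\delta)\rfloor\}\ge H_\delta/16$, take $S=\{1,\dots,M\}$, and fix $t\in[0,1]$. Consider the three events
\[
\Big|\sum_{h\in S}(W_h-t)\Big|\le2AM^{1/p}\,,\qquad \bar W_h=W_h\ \text{ for all }h\in S\,,\qquad \Big|\sum_{h\in S}(\bar W_h-\E_t\bar W_h)\Big|\le6A\sqrt M\,.
\]
They fail with probabilities at most $1/8$, $1/4$ and $1/4$, by \eqref{eq:devS}, a union bound and Chebyshev's inequality respectively. So they hold together with positive probability, which implies
\[
\Big|\frac1M\sum_{h\in S}\E_t\bar W_h-t\Big|\le2AM^{-\kappa}+6AM^{-1/2}\le8AM^{-\kappa}\,.
\]
Apply Lemma~\ref{lem:bias} to $w(i)=\frac1M\sum_{h\in S}\E[\bar W_h\mid K_h=i]$, with $B=3A$. We obtain $8A\log^2(3eA)\ge c_0M^\kappa$, and conclude as in part (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

We use the Borsuk--Ulam theorem in the following form: a continuous map $F$ from the unit sphere of a norm on $\R^{s+1}$ to $\R^s$ satisfies $F(v)=F(-v)$ for some $v$.

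\begin{proof}
\textbf{The design.} Let $J=s+1$, and consider words over the alphabet $\{1,\dots,\rho\}$. There are three kinds of states.
\begin{itemize}
\item For $i=1,\dots,J$ and each word $w$ of length $J-i+1$, there is a sampled state $g_w$ in layer $2i$, with one sample. We call it a \emph{gate of level $i$}.
\item For each gate $g_w$ of level $i<J$, there is a known state $c_w$ in layer $2i+1$. With probability $1/\rho$ it moves to the gate of level $i+1$ obtained by deleting the last letter of $w$. Otherwise it terminates. These two transitions are always listed in this order.
\item For $j=1,\dots,J$, there is a known state $x_j$ in layer $1$. It moves uniformly to one of the $\rho^j$ gates of level $1$ whose word begins with $J-j$ ones.
\end{itemize}
All known states give reward $0$. There are $2J$ layers and at most $5\rho^J$ states.

\textbf{Two data sets with the same estimates.} For $v\in\R^J$ with $\|v\|_\infty=1$, put $v_0=0$ and
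\[
r_i=(v_i-v_{i-1})\rho^{i-1}\,,\qquad i=1,\dots,J\,.
\]
Let $D(v)$ be the data set in which each gate $g_w$ of level $i$ shows reward $r_i$ and next state $c_w$, or $\dagger$ if $i=J$.

By backward induction, on $D(v)$ all states in any one layer $h\ge2$ receive the same list in \eqref{eq:recursive}. They therefore have the same statistics, which depend continuously on $v$. Let $F(v)\in\R^s$ be the statistics of the gates of level $1$. Choose $v$ with $F(v)=F(-v)$, and $j$ with $|v_j|=1$. The state $x=x_j$ receives the same list under $D(v)$ and $D(-v)$, so its estimate is the same under both. Replacing $v$ by $-v$ if necessary, we have
\begin{equation}\label{eq:collision}
|\hat V(x)-v_j|\ge1\qquad\text{on the data set }D(v)\,.
\end{equation}

\textbf{The true processes.} If $j<J$, only one gate of level $j+1$ can be reached from $x$ under $D(v)$, namely the one whose word consists of $J-j$ ones. Call it $g^*$. For $\alpha\in\{0,\delta\}$, let $P_\alpha$ be the MRP in which every gate other than $g^*$ deterministically makes its transition in $D(v)$. The gate $g^*$ makes that transition with probability $\alpha$, and otherwise terminates with reward $0$. If $j=J$, all gates are deterministic.

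Under $P_\delta$, the data equal $D(v)$ with probability at least $\delta$. Under $P_0$, they can be turned into $D(v)$ by corrupting at most one transition.

\textbf{Effective sample size.} A gate of level $i\le j+1$ that is reachable from $x$ lies downstream of $\rho^{i-1}$ successors of $x$, and each of these reaches it with probability $\rho^{-(i-1)}$. Its visitation probability is therefore $\rho^{-j}$. A gate of level $i>j+1$ is visited with probability at most $\rho^{-(i-1)}<\rho^{-j}$. Hence $\hat N(x)=N:=\rho^j$, whatever is observed at $g^*$.

\textbf{Value and moments.} Under $P_\alpha$, the reward $r_i$ is collected with probability $\rho^{-(i-1)}$ if $i\le j$, and with probability $\alpha\rho^{-(i-1)}$ if $i>j$. Thus $V(x)=v_j+\alpha(v_J-v_j)$. By \eqref{eq:collision}, the error on $D(v)$ is at least $1-2\alpha$. This is $1$ for $\alpha=0$, and at least $1/2$ for $\alpha=\delta$, because $\delta=(\rho^\kappa)^{-ps}\le1/4$.

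Since $|r_i|\le2\rho^{i-1}$ and $\rho^\kappa\ge2$, Minkowski's inequality gives
\[
\sigma\le2\big(\E|G|^p\big)^{1/p}\le4\sum_{i\le j}\rho^{\kappa(i-1)}+4\alpha^{1/p}\sum_{j<i\le J}\rho^{\kappa(i-1)}\le8\rho^{\kappa(j-1)}+8\alpha^{1/p}\rho^{\kappa s}\,.
\]
For $\alpha=\delta$, we have $\alpha^{1/p}\rho^{\kappa s}=1$. So $\sigma N^{-\kappa}\le16\rho^{-\kappa}=16\,\delta^{1/(ps)}$, which proves (a). For $\alpha=0$, we have $\sigma N^{-\kappa}\le8\rho^{-\kappa}$. Together with $\rho\ge N^{1/(s+1)}$, this proves (b).
\end{proof}

\section{Proofs for logarithmically many statistics}\label{app:log}

\subsection{Proof of Proposition~\ref{prop:fourier}}

\begin{proof}
By backward induction, $\varphi_l(x)=\int e^{\mathrm i\omega_lz}\,\tilde\eta(\mathrm dz)$. Let $l^*$ be the largest $l\le\ell$ with $\omega_l\sigma\le\eps^{1/p}$. It exists, because $\omega_0\sigma\le1/N\le\eps^{1/p}$.

The functions $\pm\frac12\sin y$ and $\frac12(1-\cos y)$ satisfy the conditions of Lemma~\ref{lem:tail}, with $b=\pm\frac12$ and $b=0$ respectively. For each $l\le l^*$, apply the lemma to them with $u=1/\omega_l$ and $t=2^{l^*-l}$. The failure probabilities sum to at most $3e^{-k}\sum_{i\ge0}4^{-i}=4e^{-k}$. Outside these failures, if $\hat N\ge N$ then
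\[
\Big|\int e^{\mathrm i\omega_l(z-V)}\,\hat\eta(\mathrm dz)-1\Big|\le6\sqrt2\,\eps\le9\eps\qquad\text{for all }l\le l^*\,.
\]
By Lemma~\ref{lem:perturb}, replacing $\hat\eta$ by $\tilde\eta$ changes the integral by at most $2\eps$. So $V\in S_{l^*}$. Since the sets $S_l$ are nested, $\hat V\in S_{l^*}$ as well. Writing $\Delta=\hat V-V$, we obtain $|e^{\mathrm i\omega_l\Delta}-1|\le22\eps$ for all $l\le l^*$.

For $|a|\le\pi$ we have $|e^{\mathrm ia}-1|\ge2|a|/\pi$. Hence for $l\le l^*$, the bound $|\omega_l\Delta|\le\pi$ implies $|\omega_l\Delta|\le11\pi\eps\le\pi/2$, and so $|2\omega_l\Delta|\le\pi$. Starting from $|\omega_0\Delta|\le2$, induction gives $|\Delta|\le35\eps/\omega_{l^*}$.

If $l^*<\ell$, then $1/\omega_{l^*}<2\sigma\eps^{-1/p}$, and $|\Delta|\le70\sigma\eps^\kappa$. If $l^*=\ell$, then $|\Delta|\le35\eps2^{-\ell}B\le2^{1-\ell}B$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:log}}

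\begin{proof}
For the upper bound, apply Proposition~\ref{prop:fourier} with $k=3$, $B=M^2$ and $\ell=\lceil3\log_2M\rceil+1$. We have $4e^{-3}<1/4$, $70\cdot3^\kappa\le122$ and $2^{1-\ell}B\le1/M$. The backup depends on neither $x$ nor $N$.

For the lower bound, fix an integer $\rho$ with $\rho^\kappa>8A$, so that in particular $\rho\ge66$. Suppose that $\rho^{s+1}\le M$. The MRP $P_0$ in the proof of Theorem~\ref{thm:finite} has $66\le N\le M$, $|V(x)|=1$ and $\sigma\le8\rho^{\kappa s}\le M$. After one corruption the error is at least $1$, which exceeds both $A\sigma N^{-\kappa}$ and $1/M$. The requirement can therefore be met only if $s+1>\log M/\log\rho$.
\end{proof}

\end{document}
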